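# A Short Hardness Proof for Minimum Irreducible Infeasible Subsystem Covers in Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joormann and Pfetsch showed that it is strongly NP-hard to make a network flow system feasible by deleting as few constraints as possible, whether one may delete flow balance equations, flow bounds, or both. We prove all three statements by one short reduction from vertex cover. The network is the input graph with one extra node, every arc has bounds [0, 1], and the proof needs no description of the infeasible subsystems. The same argument shortens their proof that, unless P = NP, minimum arc covers for assignment problems on $n$ nodes cannot be approximated within $c\ln n$ for any constant $0<c<1$. It also extends this bound to the other two variants.

## 1 Introduction

An infeasible linear system can be repaired by deleting constraints. The deleted set has to meet every *irreducible infeasible subsystem* (IIS), that is, every inclusionwise minimal infeasible set of constraints. A set with this property is an *IIS cover*.

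We consider IIS covers of the flow system

$$x(\delta^+(v))-x(\delta^-(v))=b(v)\qquad\forall\, v\in V,\tag{1a}$$

$$\ell\le x\le u,\tag{1b}$$

where $G=(V,A)$ is a simple directed graph on $n$ nodes, the data are rational, and $\ell\le u$. Here $\delta^+(v)$ and $\delta^-(v)$ are the sets of arcs leaving and entering $v$, and $x(B):=\sum_{a\in B}x_a$. The system is *balanced* if the entries of $b$ sum to zero. Connectivity refers to the underlying undirected graph.

An IIS cover is a *node cover* if it consists of equations (1a), and an *arc cover* if it consists of bounds (1b). The two bounds of an arc count as separate constraints. Following Joormann and Pfetsch [8], we write MIC, MINC, and MIAC for the problems of finding a smallest IIS cover, node cover, and arc cover, respectively.

The purpose of this article is a simpler proof of the main result of [8], the strong NP-hardness of these three problems [8, Theorem 3, Corollary 5, Proposition 6]. The idea is to give each node a supply equal to its outdegree. With bounds $[0,1]$, such a node needs its outgoing arcs full and its incoming arcs empty, so any two adjacent nodes are in conflict.

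Sect. 2 contains the complete proof. Its only outside ingredients are the NP-completeness of vertex cover and, for membership in NP, polynomial-time linear programming. In Sect. 3, we apply the same reasoning to the approximation of covers for assignment problems.

### 1.1 Literature Overview

Chinneck [5] surveys infeasibility analysis. For general linear systems, the hardness of minimum IIS covers goes back to Chakravarti [4]. Bérczi et al. [3] study the parameterized complexity for difference constraints, whose matrix is the transpose of the one in (1a).

The closest work is [8]. Its proof reduces from vertex cover in cubic graphs, doubles every edge, and attaches a sink by arcs of small capacity $\varepsilon$. A cut estimate for cubic graphs then identifies IISs through the theorem of Joormann, Orlin, and Pfetsch [7], which describes them by connected sets violating a Gale–Hoffman inequality. Node, arc, and mixed covers are treated in turn.

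We keep from that proof the use of vertex cover and of one extra sink. Our choice of supplies removes the degree restriction, the doubling, the parameter $\varepsilon$, the cut estimate, and the appeal to [7]. A single charging rule replaces the case distinction.

For MIAC alone, [8] also points to a reduction from 3-Partition (Remark 31) and gives two reductions from set cover (Proposition 7 and Theorem 30). The network in our Sect. 3 is that of their Theorem 30. We contribute only its shorter analysis and the extension to MIC and MINC.

Encoding vertex cover by extreme degree requirements is a known device. Asahiro et al. [2] observe that orienting a graph so that as few vertices as possible have positive outdegree is the vertex cover problem. To our recollection, unit capacities with demands equal to degrees also appear in the work of Andreev et al. [1] on simultaneous source location. Neither problem allows the deletion of arc bounds, which is what our charging rule has to handle.

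### 1.2 Preparational Observations

As in [8], let $\sigma_v$ be the equation (1a) of node $v$, and let $\lambda_a$ and $\mu_a$ be the lower and upper bound constraints of arc $a$. We use two elementary facts.

First, a set $\mathcal C$ of constraints is an IIS cover if and only if some $x\in\mathbb R^A$ satisfies all constraints outside $\mathcal C$. Indeed, a finite system is infeasible exactly if it contains an IIS.

Second, in a balanced system any one equation (1a) follows from the others, because all of them sum to $0=0$.

## 2 Complexity of the Three Covering Problems

**Theorem 1** (Joormann and Pfetsch [8])**.** *Given a flow system (1) and a positive integer $k$, deciding whether there is an IIS cover of size at most $k$ is strongly NP-complete. The same holds for arc covers and for node covers.*

*Proof.* A proposed cover can be checked by linear programming, so all three problems are in NP.

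We reduce from the NP-complete vertex cover problem [9]: given a graph $H=(W,E)$ and a positive integer $k\le|W|$, decide whether $\tau\le k$, where $\tau$ is the least size of a vertex set meeting every edge. We may assume that $W=\{1,\dots,p\}$ and $E\neq\emptyset$.

To obtain $G$, add a node $0$ adjacent to all of $W$, and direct every edge from its smaller to its larger end. Set

$$\ell\equiv0,\qquad u\equiv1,\qquad b(v):=|\delta^+(v)|\quad(v\in W),\qquad b(0):=-|E|.$$

This system is balanced. Node $0$ has a demand but no incoming arc, so the system is infeasible and every node cover contains $\sigma_0$. We claim that

$$\text{MIC, MIAC, and MINC have optimal values }\ \tau,\ \ \tau,\ \text{ and }\ \tau+1.\tag{2}$$

*Lower bounds.* Let $\mathcal C$ be any IIS cover, and let $x$ satisfy all constraints outside $\mathcal C$. Charge each member of $\mathcal C$ to one node: an equation to its node, an upper bound to the tail of its arc, and a lower bound to the head of its arc. If $v\in W$ is uncharged, then

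$$x(\delta^+(v))-x(\delta^-(v))=|\delta^+(v)|,\qquad x\le1\text{ on }\delta^+(v),\qquad x\ge0\text{ on }\delta^-(v).$$

This forces $x=1$ on $\delta^+(v)$ and $x=0$ on $\delta^-(v)$. An arc between two uncharged nodes of $W$ would thus carry both $1$ and $0$. Hence the charged nodes of $W$ form a vertex cover of $H$, and $|\mathcal C\setminus\{\sigma_0\}|\ge\tau$. This gives all three lower bounds.

*Upper bounds.* Let $U$ be a vertex cover of size $\tau$. Put $x_a:=1$ if the tail of $a$ lies in $W\setminus U$, and $x_a:=0$ otherwise. All bounds hold. Since no arc joins two nodes of $W\setminus U$, the equations of these nodes hold as well. Thus $\{\sigma_v\mid v\in U\cup\{0\}\}$ is a node cover of size $\tau+1$.

Each $v\in U$ currently has net outflow at most $b(v)$, so we can decrease $x_{(0,v)}$ until $\sigma_v$ holds. Afterwards all equations of $W$ hold, and $\sigma_0$ follows by balance. Only the lower bounds $\lambda_{(0,v)}$, $v\in U$, can now be violated. They form an arc cover, and in particular an IIS cover, of size $\tau$.

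This proves (2). Hence $\tau\le k$ if and only if there is a cover of the respective type of size at most $k$, $k$, or $k+1$. The construction takes polynomial time, and the network data are integers of absolute value at most $|E|$. The hardness is therefore strong. ∎

**Remark 2.** The proof shows that Theorem 1 holds even for balanced systems with $\ell\equiv0$ and $u\equiv1$ on connected graphs without directed cycles.

Feasible subsystems are the complements of IIS covers, so we also recover [8, Corollary 4].

**Corollary 3.** *Finding a largest feasible subsystem of a flow system (1) is strongly NP-hard.*

## 3 Hardness of Approximation for Assignment Problems

An *assignment problem* is a system (1) in which $\ell\equiv0$, $u\equiv1$, and $b\in\{1,-1\}^V$, and every arc leads from a supply node ($b=1$) to a demand node ($b=-1$).

As in [8], we start from the set cover problem. Given a family $D$ of sets with union $R\ne\emptyset$, it asks for a smallest subfamily with the same union. We use the following result, which builds on work of Moshkovitz [10].

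**Theorem 4** (Dinur and Steurer [6, Corollary 1.5])**.** *For every constant $0<c<1$, it is NP-hard to approximate set cover within $c\ln N$, where $N$ is the size of the instance.*

For MIAC, the next statement is [8, Theorem 30], which contains [8, Proposition 7].

**Theorem 5.** *Let $0<c<1$ be constant. Unless* P = NP*, none of MIC, MIAC, and MINC can be approximated within $c\ln n$ in polynomial time, even for connected, balanced assignment problems.*

*Proof.* Let $(R,D)$ be a set cover instance of size $N\ge|R|+|D|$ with optimal value $\tau$. We use the network of [8, Theorem 30]:

- The supply nodes are the elements $r\in R$, a copy $d'$ of each $d\in D$, and a node $t$.
- The demand nodes are the sets $d\in D$ and $|R|+1$ further nodes, forming a set $L$.
- The arcs are $(r,d)$ for $r\in d$, $(d',d)$ for $d\in D$, and $(t,w)$ for every demand node $w$.

This network is connected and balanced, and $n=2(|R|+|D|+1)\le4N$.

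*From IIS covers to set covers.* Let $\mathcal C$ be any IIS cover, and let $x$ satisfy all constraints outside $\mathcal C$. Charge to $d\in D$ those members of $\mathcal C$ that are $\sigma_d$, $\sigma_{d'}$, or a lower bound of an arc entering $d$. If $\sigma_r\in\mathcal C$ for some $r\in R$, charge it to one set containing $r$. Ignore the other members of $\mathcal C$.

An uncharged set $d$ receives one unit in total, one unit from $d'$, and a nonnegative amount on every arc. Hence $x_{(r,d)}=0$ for all $r\in d$. If all sets containing some $r$ were uncharged, then $r$ would send no flow although $\sigma_r\notin\mathcal C$, which is impossible. So the charged sets form a set cover of size at most $|\mathcal C|$, computable from $\mathcal C$ in polynomial time.

*From set covers to IIS covers.* Let $D^*$ be a set cover of size $\tau$. Send one unit along every arc $(d',d)$, along every arc from $t$ to $L$, and from each $r\in R$ to one set of $D^*$ containing it. Only $\sigma_t$ and the equations $\sigma_d$, $d\in D^*$, can fail. They form a node cover of size $\tau+1$.

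Now decrease $x_{(t,d)}$ for each $d\in D^*$ until $\sigma_d$ holds. Then $\sigma_t$ follows by balance, so $\{\lambda_{(t,d)}\mid d\in D^*\}$ is an arc cover of size $\tau$. All three optimal values are thus at most $\tau+1$.

*The ratio.* A $c\ln n$-approximation for any of the three problems therefore yields a set cover of size at most $c(\tau+1)\ln(4N)$. Fix a positive integer $K$ and a constant $c'$ with $c(1+1/K)<c'<1$. Instances with $\tau<K$ or with bounded $N$ can be solved by enumeration. For $\tau\ge K$ and sufficiently large $N$,

$$c(\tau+1)\ln(4N)\le c'\tau\ln N.$$

By Theorem 4, this implies P = NP. ∎

## 4 Outlook

Both reductions use only local conflicts between constraints. We leave open whether more global conflicts can narrow the gap between Theorem 5 and the approximation factors linear in $n$ that [8] obtains for MIC and MIAC.
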